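# A Biased Coin Has No Compression Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koppel (1991) learns to predict a non-deterministically generated string by finding a *compression process* for it. This is a program which, reading one infinite data string, produces every initial segment from a number of bits within a constant of that segment's complexity. We ask whether such a process exists when the coin behind the string is biased. With probability 1 it does not. For every computable bias, the least possible excess on the first $n$ bits is $\frac12\log n$, in the sense of the upper limit. More generally, a finite-state source has bounded excess if all its cycle probabilities are powers of 2, and excess $\frac12\log n$ otherwise. The bound is attained by an exact simulation of the source with fair bits. If the process must print after every bit it reads, the constant for a coin is 1 instead of $\frac12$.

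**Keywords.** Compression process, Kolmogorov complexity, redundancy, random number generation

## 1. Introduction

Consider the native speaker of Koppel (1991), who answers an endless list of questions about his language. He computes the answers he knows and settles the others by secretly tossing a coin. Suppose that a scribe wants to store all the answers on one tape, so that a reader who needs only the first $n$ of them can stop as early as possible. If the coin is fair, the scribe can simply record the tosses. With probability 1, every initial segment of the answers is then recovered from a description which is shortest up to a constant. Koppel's learning algorithm rests on this fact.

Now let the coin be biased. Recording the tosses is wasteful, but one expects arithmetic coding to repair this. Indeed it gives each initial segment a description which is shortest up to a constant. The difficulty is that these descriptions need not be initial segments of one tape. Is there some other code for which they are? If not, how many extra bits must the reader read?

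Known methods bound the excess by about $\log n$. The samplers of Knuth and Yao (1976) and Han and Hoshi (1997) have bounded expected excess for each $n$. An excess of $r$ bits has probability $O(2^{-r})$, which gives $(1+\varepsilon)\log n$ for all large $n$ together. The same bound follows from the general coding theorem of Barmpalias and Lewis-Pye (2019). Lower bounds are known for related problems: coding worst-case strings into random ones (Barmpalias, Lewis-Pye, & Teutsch, 2016), and the average loss under bounded delay (Shayevitz, Meron, Feder, & Zamir, 2014) or bounded memory (Draper & Saad, 2026). We know of no earlier unbounded lower bound for typical strings and unrestricted readers.

We show that the answer is $\frac12\log n$, whatever the bias. It follows that a native who tosses a biased coin infinitely often has no compression process at all. Koppel closes by asking about learning with a biased coin, and our result shows that the object his algorithm searches for is missing in that case. This is an obstacle to the method only. With a known bias one can still round the predictions of a mixture, which converge by Solomonoff (1978).

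We first define processes and sources and state the results. Next we give an algorithm which attains $\frac12\log n$ and prove that nothing does better. We then treat processes which may not pause, and close with some examples.

## 2. Formalizing the problem

Strings are binary and logarithms are to base 2. We write $|S|$ for the length of $S$, $S^n$ for its first $n$ bits, $\emptyset$ for the empty string, and $S\le T$ if $T$ extends $S$. The *cylinder* $[w]$ is the set of infinite extensions of $w$. A term $O(1)$ may depend on the infinite strings under discussion, but not on $n$.

**Definition.** A *process* is a total function $F$ from finite strings to finite or infinite strings such that $v\le w$ implies $F(v)\le F(w)$. It is *strict* if $F(v)<F(w)$ whenever $v<w$ and $F(v)$ is finite.

Koppel's processes are strict, while those of Schnorr (1973) may pause. We treat both kinds. For infinite $x$ let $F(x)=\lim_n F(x^n)$. If $F(x)=y$ is infinite, $x^F_n$ denotes the shortest prefix $w$ of $x$ with $F(w)\ge y^n$.

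A *non-deterministic bit generator* (NDBG) is a computable function $f$ from finite strings to $\{0,1,c\}$. Given a decision string $D$, it repeatedly extends the current string $S$ by $f(S)$, or by the next unused bit of $D$ if $f(S)=c$. It stops if it needs a bit and $D$ is exhausted. The map from $D$ to the resulting string is a strict process, called the *sequence-function* of $f$.

A *measure* is a non-negative function on finite strings with $\rho(S)=\rho(S0)+\rho(S1)$. With $\ge$ in place of $=$ it is a *semimeasure*. We put $\rho(u\mid S)=\rho(Su)/\rho(S)$. A *source* is a measure $\mu$ with $\mu(\emptyset)=1$. Unless stated otherwise, probabilities refer to an infinite string $y$ drawn from $\mu$. For any semimeasure $\nu$, the ratio $\nu(y^n)/\mu(y^n)$ is a non-negative supermartingale, so

$$\sup_n \nu(y^n)/\mu(y^n)<\infty\quad\text{with probability 1.}\tag{1}$$

**Definition.** Let $I(S)=-\log\mu(S)$. If $F(x)=y$, the *redundancy* of this description of $y$ is

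$$R_n=|x^F_n|-I(y^n).$$

**Definition.** A *finite-state source* is given by a finite, strongly connected directed graph with a start state $s_0$. Two edges, labeled 0 and 1, leave each state, with positive probabilities that sum to 1. The source prints the labels along its random walk. A *loop* is a non-empty string which leads from $s_0$ back to $s_0$ for the first time. The source is *dyadic* if the probability of every loop is an integer power of 2.

With probability 1 the output is a concatenation of independent, identically distributed loops of finite mean length. A *coin* is a source with one state, whose loops 1 and 0 have probabilities $p$ and $q=1-p$. It is *biased* if $p\ne\frac12$. A biased coin is never dyadic.

## 3. Compression

Let $U$ be a universal machine for processes, with a self-delimiting program $z$ and data $w$. As usual, $U$ simulates any other such machine at the price of a constant number of program bits. The *complexity* of $S$ is

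$$H(S)=\min\{|z|+|w| : U(z,w)\ge S \text{ and } U(z,\cdot)\text{ is total}\}.$$

We write $H_{\rm str}$ for the same quantity defined with strict processes.

(Koppel does not insist that $z$ be self-delimiting. We do, since otherwise the length of $z$ carries free information; see Antunes, Bauwens, Souto, & Teixeira, 2017. Dropping the requirement only lowers the complexity, so our lower bounds survive.)

**Definition** (Koppel, 1991). A computable process $F$ is a *compression process* for $y$ if there is an $x$ with $F(x)=y$ and $|x^F_n|\le H(y^n)+O(1)$. Under the *strict convention*, $F$ must be strict and $H_{\rm str}$ replaces $H$.

The following lemma is standard (Levin, 1973; Schnorr, 1973).

**Lemma 1.** *Fix a source and a process $F$. With probability 1, each of $H(y^n)$ and $H_{\rm str}(y^n)$ is at least $I(y^n)-O(1)$, and so is $|x^F_n|$ for every $x$ with $F(x)=y$.*

*Proof.* Let $\nu_F(S)$ be the probability that $F(x)\ge S$ when $x$ is produced by a fair coin. This is a semimeasure, and $\nu_F(S)\ge2^{-|w|}$ whenever $F(w)\ge S$. Apply (1) to $\nu_F$ and to $\sum_z2^{-|z|}\nu_{U(z,\cdot)}$. The sum is over total programs and converges by Kraft's inequality. QED

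We will prove four theorems about redundancy.

**Theorem 1.** *Let $\mu$ be a source with $\mu(b\mid S)\ge\delta>0$ for all strings $S$ and bits $b$. Let $r:\mathbb N\to\mathbb N$ be non-decreasing with $\sum_n4^{-r(n)}<\infty$. There is a process $F$, computable if $\mu$ and $r$ are, such that:*

1. *If $x$ is produced by a fair coin, then $F(x)$ has exactly the distribution $\mu$.*
2. *With probability 1 there is an $x$ with $F(x)=y$, and every such $x$ has $R_n\le r(n)+O(1)$.*
3. *With probability 1, $\min\{|w|:F(w)\ge y^n\}\le I(y^n)+O(1)$.*

**Theorem 2.** *Suppose that $\log\mu(v)$ is rational for every loop $v$ of a finite-state source. Then the source is dyadic, and there is a computable process which describes every infinite string with redundancy bounded above.*

**Theorem 3.** *Suppose that $\log\mu(\gamma)$ is irrational for some loop $\gamma$ of a finite-state source. Let $F$ be any process, computable or not. With probability 1, every $x$ with $F(x)=y$ has $\limsup_n R_n/\log n\ge\frac12$.*

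**Theorem 4.** *Let $\mu$ be a biased coin with $p$ computable.*

1. *For each strict process $F$, with probability 1, every $x$ with $F(x)=y$ has $\limsup_n R_n/\log n\ge1$.*
2. *We have $H_{\rm str}(S)\le I(S)+O(1)$ for all $S$. With probability 1, some computable strict process describes $y$ with $R_n\le\log n+3\log\log n+O(1)$.*

**Main Theorem.** *Let $y$ be produced by a finite-state source with computable probabilities. The following hold with probability 1.*

*(a) If the source is dyadic, then $y$ has a compression process.*

*(b) Otherwise $y$ has no compression process, and in fact*

$$\min_{F,x}\ \limsup_{n\to\infty}\frac{|x^F_n|-H(y^n)}{\log n}=\frac12,$$

*where the minimum is over computable processes $F$ and strings $x$ with $F(x)=y$.*

*(c) For a biased coin, the corresponding minimum under the strict convention is 1.*

*Proof of Main Theorem from Theorems 1–4.* Part (a) follows from Theorem 2 and Lemma 1.

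For (b), apply Theorem 1 with a computable non-decreasing $r(n)=\frac12\log n+\log\log n+O(1)$. Its third part and Lemma 1 give $H(y^n)=I(y^n)+O(1)$. Its second part then supplies a description whose upper limit is at most $\frac12$. By Theorem 2, some loop probability has an irrational logarithm. There are only countably many computable processes, so Theorem 3 gives the lower bound for all of them at once.

Part (c) follows in the same way from Lemma 1 and Theorem 4. QED

For a fair coin, Koppel's Theorem 2 says that the output of every NDBG has a compression process with probability 1. For a biased coin the opposite holds.

**Corollary.** *Let $F$ be the sequence-function of an NDBG $f$, and let $D$ be produced by a biased coin with $p$ computable. With probability 1, either only finitely many bits of $D$ are used, or $F(D)$ has no compression process under either convention.*

*Proof.* Let $y=F(D)$, suppose that all of $D$ is used, and let $n_t$ be the position in $y$ of the $t$-th toss. Let $I$ refer to the coin. Composing a strict process with $F$ gives a strict process, and $F(D^t)\ge y^{n_t}$. So by Theorem 4, both complexities of $y^{n_t}$ are at most $I(D^t)+O(1)$.

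Let $E$ be the process which keeps only those bits of its input at which $f$ answers $c$. If $G$ were a compression process for $y$, then $E\circ G$ would describe $D$ with redundancy bounded above. By Theorems 2 and 3 this has probability 0 for each of the countably many $G$. QED

Observe that $E\circ G$ may pause even when $G$ is strict. Thus Theorem 3 is needed under both conventions.

## 4. The algorithm

We use arithmetic decoding with finite precision (Rissanen, 1976), in the following form.

Let $\rho$ be a positive measure with $\max_{|S|=n}\rho(S)\to0$. Suppose that each $\rho(S)$ is a multiple of $2^{-m(S)}$, where the integers $m(S)\ge 0$ satisfy $m(S0)=m(S1)\ge m(S)$. Let $J_\emptyset$ be a union of consecutive cylinders of length $m(\emptyset)$ whose fair-coin probability is $\rho(\emptyset)$.

Recursively cut $J_S$ into a left part $J_{S0}$ and a right part $J_{S1}$, of probabilities $\rho(S0)$ and $\rho(S1)$. By induction, $J_S$ is a union of consecutive cylinders of length $m(S)$. The *decoder* maps $w$ to the longest $S$ with $[w]\subseteq J_S$, or to $\emptyset$ if there is none.

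**Lemma 2.** *The decoder $F$ is a process. Every infinite $y$ equals $F(x)$ for some $x$, and every such $x$ has $|x_n^F|\le m(y^n)$. For every $S$ there is a $w$ with $F(w)\ge S$ and $|w|\le-\log\rho(S)+2$.*

*Proof.* Monotonicity is clear. If $x\in J_S$, then $[x^{m(S)}]\subseteq J_S$. Hence $F(x)=y$ exactly when $x\in\bigcap_nJ_{y^n}$, and in that case $|x_n^F|\le m(y^n)$. The intersection is non-empty by compactness. Finally, any interval contains a dyadic interval of at least a quarter of its length. QED

With $r(n)$ bits of precision, the rounding error at step $n$ is about $2^{-r(n)}$. As in Kakutani (1948), only the squares of these errors need to be summable. To obtain $\mu$ exactly, we round half of it, then half of what remains, and so on.

*Proof of Theorem 1.* We may take $\delta$ rational. Put $\varepsilon_n=\delta\,2^{-r(n)-1}$ and $\mu_0=\mu$. For $i=1,2,\dots$ we construct positive measures with

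$$\mu_{i-1}=\rho_i+\mu_i,\qquad\rho_i(\emptyset)=\mu_i(\emptyset)=2^{-i},$$

such that both $\kappa=\rho_i$ and $\kappa=\mu_i$ satisfy

$$|\kappa(b\mid S)-\mu(b\mid S)|\le(1-2^{-i})\,\varepsilon_{|S|}.\tag{2}$$

Set $m_i(\emptyset)=i$. Given the values at $S$, proceed as follows.

1. Let $s=2^{-i}\varepsilon_{|S|}\min(\rho_i(S),\mu_i(S))$, and choose an integer $j$ with $s/4<2^{-j}<s$.
2. Let $\rho_i(S0)$ be a multiple of $2^{-j}$ at distance less than $2^{-j}$ from $\rho_i(S)\mu_{i-1}(0\mid S)$.
3. Put $\rho_i(S1)=\rho_i(S)-\rho_i(S0)$. For $b=0,1$ put $\mu_i(Sb)=\mu_{i-1}(Sb)-\rho_i(Sb)$ and $m_i(Sb)=\max(m_i(S),j)$.

These choices can be made from approximations to $\mu$. Each $\rho_i(S)$ is a multiple of $2^{-m_i(S)}$. For both choices of $\kappa$, the value $\kappa(Sb)$ is within $s$ of $\kappa(S)\mu_{i-1}(b\mid S)$. So the conditional probabilities differ from those of $\mu_{i-1}$ by at most $2^{-i}\varepsilon_{|S|}$, and (2) follows by induction on $i$. In particular they are at least $\delta/2$, so positivity is preserved.

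On the cylinder $[1^{i-1}0]$ let $F$ be the decoder for $\rho_i$, and let $F(1^l)=\emptyset$ for all $l$. If $x$ is produced by a fair coin, then $F(x)\ge S$ with probability $\sum_i\rho_i(S)$. This equals $\mu(S)$ because $\mu_i(S)\le2^{-i}$, which proves the first part.

For $|S|=n$, (2) gives

$$\sum_b\frac{\mu(b\mid S)^2}{\kappa(b\mid S)}=1+\sum_b\frac{(\mu(b\mid S)-\kappa(b\mid S))^2}{\kappa(b\mid S)}\le1+4^{-r(n)}.$$

Thus $\mu(y^n)/\kappa(y^n)$, divided by $\prod_{l<n}(1+4^{-r(l)})$, is a non-negative supermartingale. The product converges. So with probability 1, for every $i$,

$$-\log\min(\rho_i(y^n),\mu_i(y^n))\le I(y^n)+O(1).\tag{3}$$

Measures decrease along $y$ and $r$ does not. Step 1 therefore shows that $m_i(y^n)$ exceeds the left side of (3) by at most $r(n)+O(1)$. The second and third parts now follow from Lemma 2. QED

The next proof uses the equality case of the triangle inequality in the manner of Wielandt (1950).

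*Proof of Theorem 2.* For each state $s$ fix a path from $s$ to $s_0$, empty if $s=s_0$, and let $h(s)$ be its probability. For an edge $e$ from $s$ to $s'$ with probability $p_e$, put $q_e=p_eh(s')/h(s)$. The product of the $q_e$ along a loop $v$ is $\mu(v)$.

Prefixing a path from $s_0$ to $s$ shows that $q_e$ is a ratio of two products of loop probabilities. Hence there are integers $d\ge1$ and $a_e$ with $q_e=\tau^{a_e}$, where $\tau=2^{-1/d}$.

Let $A(X)$ be the matrix whose $(s,s')$ entry is the sum of $X^{a_e}$ over the edges from $s$ to $s'$. Let $\zeta$ be a complex number of modulus 1 and $\varphi$ a complex function on the states. The vector $\varphi/h$ is fixed by $A(\zeta\tau)$ exactly when

$$\varphi(s)=\sum_{e:s\to s'}p_e\,\zeta^{a_e}\varphi(s')\quad\text{for all }s,\tag{4}$$

the sum being over the two edges leaving $s$. If $\varphi\neq0$ solves (4), then at a state where $|\varphi|$ is largest we must have $\varphi(s)=\zeta^{a_e}\varphi(s')$ for both edges. By strong connectivity this holds for every edge. So $\zeta^{\sum a_e}=1$ along every loop, and $\varphi$ is constant if $\zeta=1$.

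Since $\varphi=1$ solves (4) for $\zeta=1$, the number $\tau$ is a root of $\det(\mathrm{Id}-A(X))$, a Laurent polynomial with integer coefficients. Let $\zeta$ be a primitive $d$-th root of unity. As $X^d-2$ is irreducible over the rationals, $\zeta\tau$ is conjugate to $\tau$ and is also a root. So (4) has a non-zero solution for this $\zeta$. Therefore $d$ divides $\sum a_e$ along every loop, and the source is dyadic.

We may now repeat the argument with $d=1$. The rational matrix $A(\frac12)$ has a one-dimensional fixed space, spanned by $1/h$. Since $h(s_0)=1$, there are positive integers $k(s)$ with $1/h(s)=k(s)/k(s_0)$. If $S$ leads to the state $s$, then $k(s_0)\mu(S)$ is $k(s)$ times a power of 2.

Choose $2^l\ge\max_sk(s)$ and put $\rho=2^{-l}k(s_0)\mu$. Then $\rho(S)$ is a multiple of every power of 2 not exceeding $4^{-l}\mu(S)$. For a large constant $C$, Lemma 2 applies with $m(\emptyset)=C$ and $m(Sb)=\lceil I(S)\rceil+C$. All the probabilities are rational, so the decoder is computable. QED

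## 5. The lower bound

A description with redundancy $a\log n$ yields a supermartingale whose values lie on a grid of spacing about $n^{-a}$. (Short descriptions were linked to such granular supermartingales by Barmpalias, Lewis-Pye, & Teutsch, 2016.) In our case the grid is rescaled at every step, and we show that this forces the supermartingale to keep moving. But a bounded supermartingale has square-summable moves (compare Austin, 1966), which is impossible if $a<\frac12$.

*Proof of Theorem 3.* Fix a rational $a\in(0,\frac12)$ and positive integers $K$ and $B$. Put

$$m(S)=\lfloor I(S)+a\log(|S|+1)\rfloor+K.$$

Let $\nu(S)$ be the fair-coin probability of the set of $x$ such that $F(x^{m(T)})\ge T$ for all $T\le S$. The sets for $S0$ and $S1$ are disjoint subsets of the set for $S$, so $\nu$ is a semimeasure. Since $m(T)\le m(S)$ for $T\le S$,

$$\nu(S)\text{ is a multiple of }2^{-m(S)}.\tag{5}$$

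Let $L=\nu/\mu$. If $y$ has a description by $F$ with $\limsup R_n/\log n<a$, then for some $K$ we have $L(y^n)>0$ for all $n$. By (1), it is enough to show that for each $a,K,B$ the event

$$\mathcal E=\{y:\ 0<L(y^n)\le B\text{ for all }n\}$$

has probability 0.

Put $X(S)=\max(0,B+1-L(S))$ and $X_n=X(y^n)$. This is a convex, non-increasing function of a supermartingale, hence a submartingale, and $0\le X_n\le B+1$. So $\mathbb E(X_{n+l}-X_n)^2\le\mathbb EX_{n+l}^2-\mathbb EX_n^2$. Summing over $n$ gives

$$\sum_n\mathbb E(X_{n+l}-X_n)^2\le l(B+1)^2.\tag{6}$$

Define

$$W(S)=\sum_{u\ne\emptyset}|u|^{-3}\mu(u\mid S)\,(X(Su)-X(S))^2.$$

By (6), $\sum_nW(y^n)$ has expectation at most $(B+1)^2\sum_l l^{-2}$. It is therefore finite with probability 1.

**Claim.** *For all sufficiently large $n$, if $S$ is a concatenation of loops with $|S|=n$ and $0<L(S)\le B$, then $W(S)\ge1/n$.*

By the law of large numbers, with probability 1 the $i$-th loop of $y$ ends at a position $O(i)$. So the Claim makes $\sum_nW(y^n)$ diverge almost everywhere on $\mathcal E$, and the theorem follows.

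*Proof of Claim.* All implied constants below are independent of $S$ and $n$. Let $\pi=\mu(\gamma)$. Choose $\eta\in(0,\frac12)$ so small that $\beta=\log3/\log(1/\eta)$ satisfies $2a(1+\beta)<1$. Since $\log\pi$ is irrational, there are positive integers $j$ and $M$ such that

$$\theta=2^M\pi^j\quad\text{satisfies}\quad1<\theta<1+\eta.$$

We first find likely continuations of $S$ whose probabilities form a geometric progression. Let $N=\lceil\log^3n\rceil$, and continue $S$ until $N$ loops other than $\gamma$ have been completed. Call the sequence of these $N$ loops the *frame* of the continuation. By Markov's inequality, there is a constant $C$ such that the frame has total length at most $CN$ with probability at least $\frac12$. Call such frames *short*.

The number of copies of $\gamma$ in the continuation is independent of the frame. It is a sum of $N$ independent geometric variables of mean $\pi/(1-\pi)$. Let $k=\lfloor N\pi/(1-\pi)\rfloor$. By the local limit theorem, each integer in $[k,k+\sqrt N]$ is taken with probability $\Omega(N^{-1/2})$.

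Fix a short frame. For $0\le i\le\sqrt N/j$, let $\mathcal U_i$ be the set of continuations with this frame and exactly $k+ij$ copies of $\gamma$. They have length $O(N)$, which is at most $n$ for large $n$. There is a number $g$, depending only on $S$ and the frame, such that $\mu(Su)=g\pi^{ij}$ for all $u\in\mathcal U_i$. Put

$$d=\lceil-\log g+a\log(2n+1)\rceil+K,\qquad Q=2^dg.$$

Then $2^K(2n+1)^a\le Q<2^{K+1}(2n+1)^a$. Since $-j\log\pi<M$, we have $m(Su)\le d+iM$ for $u\in\mathcal U_i$. By (5),

$$Q\,\theta^iL(Su)=2^{d+iM}\nu(Su)\quad\text{is an integer for every }u\in\mathcal U_i.\tag{7}$$

Next we show that $L$ cannot be nearly constant on these continuations. We form a small integer combination of the numbers (7), a device familiar from the study of powers modulo 1 (Pisot, 1938).

As $L(S)>0$, (5) gives $L(S)\ge2^{-K}(n+1)^{-a}$. Hence $1\le QL(S)\le QB$. Let $t\ge1$ be least with $QL(S)(\theta-1)^t\le\frac12$. Then

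$$\frac{\theta-1}2<QL(S)(\theta-1)^t\le\frac12.\tag{8}$$

Minimality also gives $(1/\eta)^{t-1}<2QB$. Thus $t=O(\log n)$, so $t\le\sqrt N/j$ for large $n$, and $3^t\le3(2QB)^\beta$. Put

$$\Delta=\frac{\theta-1}{2\cdot3^t\,Q}.$$

Then $\Delta\le1$ and $\Delta=\Omega(n^{-a(1+\beta)})$, uniformly in the frame.

Suppose that for each $i=0,\dots,t$ some $u_i\in\mathcal U_i$ had $|L(Su_i)-L(S)|<\Delta$. By (7),

$$Y=\sum_{i=0}^t(-1)^{t-i}\binom ti Q\,\theta^iL(Su_i)$$

is an integer. By the binomial theorem,

$$|Y-QL(S)(\theta-1)^t|<Q\Delta(1+\theta)^t\le\frac{\theta-1}2.$$

Together with (8) this gives $0<Y<1$, a contradiction.

So for every short frame there is an $i\le t$ such that *all* $u\in\mathcal U_i$ satisfy $|L(Su)-L(S)|\ge\Delta$. Since $L(S)\le B$ and $\Delta\le1$, they also satisfy $|X(Su)-X(S)|\ge\Delta$. The sets chosen for different frames are disjoint, and their total probability given $S$ is $\Omega(N^{-1/2})$. Therefore

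$$W(S)=\Omega\!\left(N^{-3}\cdot N^{-1/2}\cdot n^{-2a(1+\beta)}\right),$$

which exceeds $1/n$ for large $n$. QED

## 6. Strict processes

A strict process faces a second obstacle. It reads at most one bit for each bit it prints, so it must read the description of an improbable stretch of output partly in advance.

*Proof of Theorem 4, first part.* Strictness gives $|x^F_{n+l}|\le|x^F_n|+l$. So by Lemma 1, with probability 1,

$$R_n\ge I(u)-|u|-O(1)\quad\text{whenever }y^nu\le y.$$

Let $\alpha=\log(1/(4pq))>0$. A *balanced* block $u$, with $s$ zeros and $s$ ones, has $I(u)-|u|=s\alpha$. A block of length $2s$ is balanced with probability $\binom{2s}s(pq)^s\ge2^{-s\alpha}/(2s+1)$.

Fix $\varepsilon\in(0,1)$ and take $s=\lfloor(1-\varepsilon)k/\alpha\rfloor$. Between positions $2^k$ and $2^{k+1}$ there are $\lfloor2^k/(2s)\rfloor$ disjoint blocks of length $2s$. The probability that none is balanced is at most $\exp(-\Omega(2^{\varepsilon k}/k^2))$. By the Borel–Cantelli lemma, for all large $k$ some $n\in[2^k,2^{k+1}]$ has $R_n\ge(1-\varepsilon)k-O(1)$. Now let $\varepsilon$ tend to 0. QED

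For the second part we modify the sampler of Knuth and Yao (1976). That sampler assigns $\lfloor2^j\mu(S)\rfloor$ inputs of length $j$ to $S$. We hold a few of them back.

*Proof of Theorem 4, second part.* Replace $p$ at the $n$-th toss by a computable rational $p_n\in(0,1)$ with $|p_n-p|\le2^{-n}$ and $p_n(1-p_n)\le pq$. This changes every $\mu(S)$ by a uniformly bounded factor. So it suffices to treat the new source, which we again call $\mu$.

Since $4pq<1$, there is a positive integer $A$ such that

$$A\log\frac{(2+t)^2}{4+4t+4pq\,t^2}\ge2\quad\text{for all }t>A.\tag{9}$$

Put $\psi(t)=\max(0,\,t-A\log(2+t))$ and $N_j(S)=\lfloor\psi(2^j\mu(S))\rfloor$. These integers are computable, since for rational $t$ and integer $k$ the inequality $2^{t-k}\ge(2+t)^A$ is decidable. They vanish for $j=0$, and for each $j$ only finitely many are non-zero. They satisfy

$$N_j(S0)+N_j(S1)\le N_j(S),\qquad 2N_j(S)\le N_{j+1}(S0)+N_{j+1}(S1).\tag{10}$$

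The first inequality holds because $\psi(t)/t$ is non-decreasing. For the second we may assume $N_j(S)>0$, so that $t=2^j\mu(S)>A$. Its right side is then at least $2t-A\log(4+4t+4pq\,t^2)-2$, which is at least $2\psi(t)$ by (9). Together the two inequalities give $2N_j(S)\le N_{j+1}(S)$.

We construct sets $V_j(S)$, each consisting of $N_j(S)$ strings of length $j$. Write $V_j^+(S)$ for the set of one-bit extensions of members of $V_j(S)$. We require that $V_j(S0)$ and $V_j(S1)$ be disjoint subsets of $V_j(S)$, and that

$$V_j^+(S)\subseteq V_{j+1}(S0)\cup V_{j+1}(S1).\tag{11}$$

Given level $j$, let $V_{j+1}(\emptyset)$ be a superset of $V_j^+(\emptyset)$ of the right size. Suppose that $V_{j+1}(S)\supseteq V_j^+(S)$ has been chosen. Enlarge $V_j^+(S0)$ and $V_j^+(S1)$ to the sizes $N_{j+1}(S0)$ and $N_{j+1}(S1)$ with unused members of $V_{j+1}(S)$, taking those of $V_j^+(S)$ first. The first inequality in (10) says that there are enough members. The second says that $V_j^+(S)$ is used up.

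Call $w$ *active* if $w\in V_{|w|}(\emptyset)$, and in that case let $G(w)$ be the longest $S$ with $w\in V_{|w|}(S)$. By (11), extensions of active strings are active and $G(wb)>G(w)$. The minimal active strings $z$ form a decidable prefix-free set. Each $G_z(w)=G(zw)$ is a strict process, computable uniformly in $z$, and so has a program of length $|z|+O(1)$. Since $N_j(S)\ge1$ for some $j\le I(S)+O(1)$, we get $H_{\rm str}(S)\le I(S)+O(1)$.

Finally, let $x$ be produced by a fair coin. For large $n$ and $|S|=n$, put $j(S)=\lceil I(S)+\log n+3\log\log n\rceil$. The events $x^{j(S)}\in V_{j(S)}(S)$ for these $S$ are disjoint, and their total probability is

$$\sum_{|S|=n}2^{-j(S)}N_{j(S)}(S)\ge1-O\!\left(\frac1{n\log^2n}\right).$$

By the Borel–Cantelli lemma, with probability 1 one of them occurs for each large $n$. Then $G(x)$ is infinite and is described with the required redundancy. Moreover, $G(x)\ge S$ has probability $\lim_j2^{-j}N_j(S)=\mu(S)$, so almost every $y$ arises from such an $x$. Moving the minimal active prefix of $x$ into the program completes the proof. QED

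## 7. Examples

**Example 1.** Let $p=\frac13$. Theorem 1 gives redundancy $\frac12\log n+\log\log n+O(1)$. We show that some unbounded second term is necessary.

Define $m,\nu,L,X$ and $\mathcal E$ as in Section 5, but with $a=\frac12$. On $\mathcal E$, the integer $k_n=2^{m(y^n)}\nu(y^n)$ is positive and $O(\sqrt n)$, and $L(y^n)$ is $3^nk_n$ times a power of 2. If $L(y^n)=L(y^{n+s})$, then $3^s$ divides $k_n$. So $L$ changes at least once in every $O(\log n)$ steps.

Each change is a multiple of $2^{-m(y^{n+1})}/(3\mu(y^{n+1}))$, and so has size $\Omega(n^{-1/2})$. Hence the positions between $2^l$ and $2^{l+1}$ contribute $\Omega(1/l)$ to $\sum_n(X_{n+1}-X_n)^2$, and this sum diverges on $\mathcal E$. By (6), $\mathcal E$ has probability 0. Thus, with probability 1, no computable process achieves $R_n\le\frac12\log n+O(1)$.

**Example 2.** A source owns two biased coins. It tosses the first until a 1 appears, then tosses the second once, and starts again. Suppose that the coins show 1 with probabilities $\frac34$ and $\frac23$. The loops 0, 10 and 11 have probabilities $\frac14,\frac14,\frac12$, so the output has a compression process. Now exchange the coins. The loop probabilities become $\frac13,\frac16,\frac12$, and the least excess becomes $\frac12\log n$.

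**Example 3.** The constant $\frac12$ also occurs under the strict convention. Let $f$ toss a computable biased coin at every $k$-th position and answer 1 elsewhere.

Apply the construction of Theorem 1 to the coin, with $r(n)=\frac12\log n+\log\log n+O(1)$. The increments $m_1(Sb)-m_1(S)$ are bounded. Suppose that $k$ exceeds the bound. Then a strict process can run the decoder for $\rho_1$, printing one of the $k-1$ known answers after each bit it reads and finishing the block once the toss is decoded. By Lemma 1, its excess over $H_{\rm str}$ is at most $r(n)+O(1)$. The proof of the Corollary, with $n_t=kt$, shows that the constant $\frac12$ cannot be improved.

## 8. Conclusion

The results bear on the use of short descriptions in three ways.

*Short descriptions of all the initial segments need not fit together.* In Theorem 1, one program describes each initial segment within a constant of its complexity. Yet for a biased coin, no program does so from a single data string.

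*The existence of a compression process is an arithmetical matter.* The two sources in Example 2 are equally simple and equally easy to predict, but only one of them has a compression process.

*Exact simulation does not raise the constant.* The lower bound allows a process to distort the source in any way. The matching upper bound is attained by a process which reproduces the source exactly.

We have found the leading term of the redundancy but not the next one. Even for $p=\frac13$, our arguments do not decide whether $\frac12\log n+\frac14\log\log n$ can be achieved.

**Problem.** Let $r$ be non-decreasing. If a biased coin can be described with redundancy $r(n)+O(1)$ with probability 1, must $\sum_n4^{-r(n)}$ converge?
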